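# Sharp Signal Strength for Model Recovery by Thresholded Estimators

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We work in the linear model

$$Y=X\beta+\varepsilon,$$

where $X\in\mathbb R^{n\times p}$ is an arbitrary matrix of rank $r$ and $\beta\in\mathbb R^p$ is unknown. Unless stated otherwise, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma$ known. Given $\lambda>0$ and a polyhedral gauge $\mathrm{pen}(x)=\max\{0,u_1'x,\dots,u_l'x\}$, the penalized least squares estimators are the elements of

$$S_\lambda(y):=\underset{b\in\mathbb R^p}{\arg\min}\ \tfrac12\|y-Xb\|^2+\lambda\,\mathrm{pen}(b).$$

LASSO, generalized LASSO, SLOPE and the supremum norm penalty are of this form.

We use the vocabulary of Tardivel, Skalski, Graczyk and Schneider (2021). Two vectors have the same *model pattern* if the subdifferential $\partial_{\rm pen}$ is the same at both. For the $\ell_1$ norm, this means that they have the same sign. A vector is *accessible* if it has the pattern of an element of some $S_\lambda(y)$. A vector $\hat u$ is a *thresholded estimator* of $\hat\beta$ if $\partial_{\rm pen}(\hat\beta)\subset\partial_{\rm pen}(\hat u)$.

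### 1.1 Pattern recovery after thresholding

Theorem 3 of Tardivel et al. (2021) shows that thresholding never recovers an inaccessible pattern, and gives the following converse. Assume that $S_\lambda(y)=\{\hat\beta(y)\}$ for every $y$ (uniform uniqueness), let $\beta$ be accessible and fix $\varepsilon$. Then, for all $k$ beyond some $k_0$, a thresholded estimator of $\hat\beta(kX\beta+\varepsilon)$ has the pattern of $\beta$. No value of $k_0$ is given, and the threshold depends on the unknown signal. The journal version (Graczyk et al., 2026) also assumes uniqueness and a sufficiently large signal.

This article proves a finite-sample form of that theorem with an optimal leading constant. Signal strength is measured by a *margin* $\Delta(\beta)$. It is compared with $R(\beta)$, the largest mean prediction error of the penalized estimator over the vectors having the pattern of $\beta$.

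i) Uniform uniqueness is not needed. Without it, the exact condition for recovery from every minimizer is $\Delta(\beta)>0$ (Theorem 1).

ii) One explicit rule, which uses no information on $\beta$, recovers the pattern with probability at least $1-\alpha$ as soon as
$$\Delta(\beta)>R(\beta)+14\,\sigma\sqrt{\log\big(6(r+1)^2/\alpha\big)}. \tag{1}$$
This holds for every design, gauge and $\lambda$. The last term depends neither on $p$ nor on the number of patterns (Theorem 1). For the usual penalties, a polynomial-time rule does almost as well (Theorem 2).

iii) The constant $1$ in front of $R(\beta)$ cannot be lowered for any thresholded estimator, even one chosen with knowledge of $\beta$. No estimator of any kind can lower it below $1/2$ (Theorem 3).

#### 1.1.1 Earlier results for LASSO

For designs in general position and signals tending to infinity, Tardivel and Bogdan (2022) proved that thresholded LASSO recovers $\mathrm{sign}(\beta)$ if and only if $\beta$ is identifiable, that is, the unique solution of noiseless basis pursuit. Finite-sample guarantees are known under further assumptions. Examples are restricted eigenvalues (van de Geer et al., 2011), generalized irrepresentability (Javanmard and Montanari, 2013) and random designs (Ndaoud and Tsybakov, 2020). On such designs these results can require less signal than (1).

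#### 1.1.2 Earlier results for other penalties

Hejný et al. (2024) prove pattern consistency of a two-step proximal method when $p$ is fixed and $n\to\infty$. For small noise, Fadili et al. (2018) show that the estimated model contains the model of an identifiable vector. Our quantity $R(\beta)$ is the regression analogue of the distance to a scaled subdifferential used by Oymak and Hassibi (2016).

Keeping the features that survive perturbations of the data is the idea of Bach (2008) and Meinshausen and Bühlmann (2010). Taeb et al. (2023) extend it to partially ordered sets. The depth in Section 3 is a Euclidean version of the distance to instability used by Thakurta and Smith (2013).

### 1.2 Notations

- $\|\cdot\|$ is the Euclidean norm, $\mathrm{dist}$ is the Euclidean distance, and $\inf\varnothing=+\infty$.
- $\mathrm{ri}(G)$ and $\mathrm{lin}(G)$ are the relative interior and the linear span of $G\subset\mathbb R^p$.
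- $P_G$ is the orthogonal projection of $\mathbb R^n$ onto $X\,\mathrm{lin}(G)$.
- $Z_b:=\{z\in\mathbb R^n:X'z\in\partial_{\rm pen}(b)\}$ and $\kappa(b):=\mathrm{dist}(0,Z_b)$.

### 1.3 Pattern cones

The *pattern cone* of $b$ is

$$C(b):=\{x\in\mathbb R^p:\partial_{\rm pen}(b)\subset\partial_{\rm pen}(x)\}.$$

Its elements are the thresholded versions of $b$, and its relative interior consists of the vectors having the pattern of $b$. Recovering the pattern of $\beta$ thus means finding $C(\beta)$. Thresholding $\hat\beta$ can succeed only when $\beta\in C(\hat\beta)$.

## 2 Margin and prediction error

**Definition 1** (Margin and prediction error)**.** *For $\beta\in\mathbb R^p$, set*

$$\Delta(\beta):=\inf\{\|Xb-X\beta\|: b\text{ accessible},\ \beta\notin C(b)\},\qquad R(\beta):=\mathbb E\,\mathrm{dist}(\varepsilon,\lambda Z_\beta).$$

For $k>0$ we have $\Delta(k\beta)=k\Delta(\beta)$, whereas $R(\beta)$ and $\kappa(\beta)$ depend on $\beta$ only through its pattern.

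**Proposition 1.**

*i) If $\Delta(\beta)>0$, then $\beta$ is accessible. Under uniform uniqueness the converse holds.*

*ii) Assume that $\ker(X)\cap\{\mathrm{pen}=0\}=\{0\}$. Then $\Delta(\beta)>0$ if and only if $\beta$ is the unique minimizer of $\mathrm{pen}$ on $\{b:Xb=X\beta\}$.*

*iii) If $\Delta(\beta)>0$, then*

$$R(\beta)=\sup_{b\in\mathrm{ri}(C(\beta))}\mathbb E\|X\hat\beta(Xb+\varepsilon)-Xb\|\ \le\ \sqrt{r\sigma^2+\lambda^2\kappa(\beta)^2},$$

*where $\hat\beta(y)$ is any element of $S_\lambda(y)$.*

By iii), any prediction bound that holds uniformly over the pattern of $\beta$ can be inserted in (1).

**Example 1.** If $\ker(X)=\{0\}$ and $\mathrm{pen}=\|D\cdot\|_1$, then

$$\Delta(\beta)=\min_{i:[D\beta]_i\ne0}\frac{|[D\beta]_i|}{\sqrt{[D(X'X)^{-1}D']_{ii}}}.$$

For a case without uniform uniqueness, take the $\ell_1$ norm and $X=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix}$. The vectors $(1,0,0)'$ and $(0,1,0)'$ are both accessible, and their margins are $1$ and $0$.

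## 3 Necessary and sufficient condition for model recovery in finite samples

Suppose that a bound $A\ge\|X\hat\beta-X\beta\|$ were known. One could then intersect the cones $C(b)$ over all accessible $b$ with $\|Xb-X\hat\beta\|\le A$. By the triangle inequality this gives $C(\beta)$ when $\Delta(\beta)>2A$. This loses a factor $2$. Moreover, a good bound is not available from the data in general, since honest confidence balls for an $r$-dimensional Gaussian mean have radius at least of order $\sigma r^{1/4}$ (Li, 1989). The rule below avoids both difficulties.

For a pattern cone $G$, let $S_G(y):=\arg\min_{b\in G}\|y-Xb\|$ be the set of least squares refits in $G$.

**Definition 2** (Depth)**.** *For pattern cones $C$ and $G$, set*

$$f_C(y):=\inf\{\|y-\tilde y\|:\ C\not\subset C(b)\text{ for some }b\in S_\lambda(\tilde y)\},$$

$$f_C^G(y):=\inf\{\|y-\tilde y\|:\ C\not\subset C(b)\text{ for some }b\in S_G(\tilde y)\}.$$

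For LASSO, $f_C(y)$ is the distance by which $y$ must move before a minimizer loses one of the signed variables of $C$.

**Definition 3** (Stable thresholding)**.** *Let $\rho>0$. A pattern cone $C$ is $\rho$-stable at $y$ if*

*a) $f_C(y)>2\rho$, and*

*b) $f_C^G(y)>\rho$ for every pattern cone $G\supset C$ such that $f_G(y)>\rho$.*

*The largest $\rho$-stable cone is denoted by $\hat C_\rho(y)$.*

Section 5.3 shows that this largest cone exists and lies in $C(\hat\beta)$ for every $\hat\beta\in S_\lambda(y)$. Any $\hat u\in\mathrm{ri}(\hat C_\rho(y))$ is therefore a thresholded estimator of every minimizer.

**Theorem 1.** *Let $\mathrm{pen}$ be a polyhedral gauge, let $X\in\mathbb R^{n\times p}$ have rank $r$, and let $\lambda>0$ and $\beta\in\mathbb R^p$.*

**Necessary condition:** *If $\Delta(\beta)=0$, then for every $y\in\mathbb R^n$ some $\hat\beta\in S_\lambda(y)$ has no thresholded estimator with the pattern of $\beta$.*

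**Sufficient condition (bounded noise):** *For any vector $\varepsilon$ with $\|\varepsilon\|\le\rho$, if $\Delta(\beta)>\lambda\kappa(\beta)+3\rho$, then $\hat C_\rho(X\beta+\varepsilon)=C(\beta)$.*

**Sufficient condition (Gaussian noise):** *Let $\alpha\in(0,1)$ and*

$$\rho:=\pi\sigma\sqrt{2\log\big(6(r+1)^2/\alpha\big)}.$$

*If $\Delta(\beta)>R(\beta)+3\rho$, then*

$$\mathbb P\big(\hat C_\rho(Y)=C(\beta)\big)\ge1-\alpha.$$

*Moreover, $\mathbb P(\hat C_\rho(Y)\supsetneq C(\beta))\le\alpha$ without any assumption on $\beta$.*

Since $3\pi\sqrt2<14$, this proves that (1) is sufficient. With Proposition 1 i), the first two parts give back the equivalence of Tardivel et al. (2021). Recovery from $kX\beta+\varepsilon$ now holds for every $k>(\lambda\kappa(\beta)+3\rho)/\Delta(\beta)$, with a rule that depends on neither $k$ nor $\beta$.

In the Gaussian part, the radius $\rho$ has order $\sigma\sqrt{\log r}$, although the noise in the column space of $X$ has norm about $\sigma\sqrt r$. A union bound over patterns cannot give this. The proof uses the fact that, at each $y$, the depths take at most $r+1$ distinct finite values. This forces all of them to concentrate simultaneously (Lemma 3).

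### 3.1 Model recovery in polynomial time

We do not know how to compute $\hat C_\rho$ efficiently. There is a fast alternative when the patterns are described by few constraints. Let $D_1,\dots,D_N$ be polyhedral convex cones such that

$$C(b)=\bigcap_{j:\,b\in D_j}D_j\qquad\text{for every }b\in\mathbb R^p. \tag{2}$$

- For $\|D\cdot\|_1$ with $D\in\mathbb R^{m\times p}$, take the $2m$ half-spaces $\{\pm[Dx]_i\ge0\}$.
- For SLOPE with strictly decreasing positive weights, take the $2p^2$ half-spaces $\{\pm x_i\ge0\}$ and $\{\pm x_i\pm x_j\ge0\}$, $i<j$.
- For any gauge, one can take the $l+1$ cones $\{x:u_j'x=\mathrm{pen}(x)\}$, where $u_0=0$.

Algorithm 1 solves $N+1$ convex quadratic programs. It screens and then cleans, as in Wasserman and Roeder (2009), and it uses the Gaussian splitting of Tian and Taylor (2018) and Rasines and Young (2023).

**Algorithm 1** (Thresholding by separating hyperplanes)

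**Require:** $\eta>0$ and $\alpha\in(0,1)$. Set $\gamma=\sqrt{1+\eta^2}$ and $t=\sqrt{2\log((N+1)/\alpha)}$.

1. Draw $\xi\sim\mathcal N(0,\sigma^2I_n)$ independently of $Y$. Set $Y_1=Y+\eta\xi$ and $Y_2=Y-\xi/\eta$.
2. From $Y_1$ alone, compute some $b\in S_{\gamma\lambda}(Y_1)$.
3. For each $j$, let $q_j$ be the projection of $Xb$ onto the cone $X(C(b)\cap D_j)$, and set $w_j=Xb-q_j$.
4. **Return** the intersection of the $D_j$ for which $w_j'Y_2\le\|w_j\|\gamma\sigma t/\eta$.

The output lies in $C(b)$, because $w_j=0$ whenever $b\in D_j$.

**Theorem 2.** *Algorithm 1 returns $C(\beta)$ with probability at least $1-\alpha$ as soon as*

$$\Delta(\beta)^2>(1+\eta^2)\left[(R(\beta)+\sigma t)^2+4\sigma^2t^2/\eta^2\right].$$

For small fixed $\eta$, the constant in front of $R(\beta)$ is arbitrarily close to $1$. If a bound $A\ge R(\beta)$ is known, the choice $\eta^2=2\sigma t/(A+\sigma t)$ succeeds when $\Delta(\beta)>A+3\sigma t$.

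## 4 Optimality of the condition

**Theorem 3.** *Let $\mathrm{pen}=\|\cdot\|_1$.*

**Thresholded estimators:** *For every $\eta\in(0,1)$ there is a constant $K$ with the following property. For all $n\ge2$ and $\sigma,\lambda>0$, there exist $X\in\mathbb R^{n\times p}$ with $p\le Kn$, and $\beta$, such that*

$$\Delta(\beta)\ge(1-\eta)\sqrt{n\sigma^2+\lambda^2}\ge(1-\eta)R(\beta)$$

*and, as $n\to\infty$, uniformly in $\sigma$ and $\lambda$,*

$$\mathbb P\big(\exists\tilde\lambda\ge\lambda,\ \exists\hat\beta\in S_{\tilde\lambda}(Y):\ \beta\in C(\hat\beta)\big)\to0.$$

**Arbitrary estimators:** *For every $c\in(0,1/2)$ there exist designs with $n$ rows and finite sets $\mathcal B_n$ of vectors satisfying $\kappa(\beta)\le1$ and $\Delta(\beta)\ge c\sigma\sqrt n$, such that every sequence of estimators $\hat s_n$ satisfies*

$$\min_{\beta\in\mathcal B_n}\mathbb P_\beta\big(\hat s_n(Y)=\mathrm{sign}(\beta)\big)\to0.$$

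For fixed $\alpha$, the last term of (1) is $o(\sigma\sqrt n)$. The first part thus shows that, for thresholded estimators, $R(\beta)$ cannot be replaced in (1) by $cR(\beta)$ with $c<1$. In the second part, $R(\beta)\le(1+o(1))\sigma\sqrt n$ when $\lambda=o(\sigma\sqrt n)$. This excludes $c<1/2$ for all estimators.

These lower bounds concern the worst design, and (1) is not necessary for each particular one. We do not determine the best constant in $[1/2,1]$ for arbitrary estimators, or the best order of the additive term.

## 5 Appendix

Throughout, $\mu:=X\beta$ and $C^*:=C(\beta)$.

### 5.1 Facts about pattern cones and Gaussian vectors

Let $B^*=\mathrm{conv}\{0,u_1,\dots,u_l\}$. Then $\partial_{\rm pen}(x)=\{s\in B^*:s'x=\mathrm{pen}(x)\}$, and the pattern cones form the normal fan of $B^*$. The following facts can be found in Ziegler (2012, Section 7.1), Tardivel et al. (2021, Lemma 3 and Proposition 2) and Graczyk et al. (2026).

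- There are finitely many pattern cones. They are polyhedral, have the common lineality space $C(0)$, and $\mathrm{pen}$ is linear on each of them. Their faces and intersections are pattern cones.
- If $C\subsetneq G$ are pattern cones, then $C$ is a proper face of $G$. Also, $x\in G$ if and only if $C(x)\subset G$.
- For $s\in B^*$, the set $\{x:s\in\partial_{\rm pen}(x)\}$ is a convex cone.
- $S_\lambda(y)$ is non-empty, closed and convex, and $Xb$ and $\mathrm{pen}(b)$ are constant on it. We have $b\in S_\lambda(y)$ if and only if $(y-Xb)/\lambda\in Z_b$.
- A vector $b$ is accessible if and only if $Z_b\ne\varnothing$, if and only if it minimizes $\mathrm{pen}$ on $\{x:Xx=Xb\}$. All elements of $C(b)$ are then accessible.

Linear images of polyhedral cones are closed, so $S_G(y)\neq\varnothing$. The vectors $b$ in Definition 1 form a finite union of pattern cones, so $\Delta(\beta)$ is attained when it is finite.

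We also use two Gaussian inequalities.

- If $g$ is $1$-Lipschitz, then $\mathbb P(g(\varepsilon)>\mathbb Eg(\varepsilon)+\sigma t)\le e^{-t^2/2}$ for $t>0$ (Boucheron et al., 2013, Theorem 5.6).
- If $W$ is a centered Gaussian vector and $v$ is fixed, then $\mathbb P(\|W\|\le A)\ge\mathbb P(\|W-v\|\le A)$ (Anderson, 1955).

### 5.2 Proof of Proposition 1

**Lemma 1.** *Let $y=\mu+e$.*

*i) If $b\in S_\lambda(y)$, then $\|Xb-\mu\|\le\mathrm{dist}(e,\lambda Z_\beta)$, with equality when $\beta\in C(b)$.*

*ii) If $G$ is a pattern cone containing $\beta$ and $b\in S_G(y)$, then $\|Xb-\mu\|\le\|P_Ge\|$.*

*Proof.* Let $w=Xb-\mu$.

i) The vector $\hat z=(e-w)/\lambda$ lies in $Z_b$. For $z\in Z_\beta$, monotonicity of the subdifferential gives $(\hat z-z)'w\ge0$. This reads $\|w\|^2\le(e-\lambda z)'w$, hence $\|w\|\le\|e-\lambda z\|$. If $\beta\in C(b)$, then $\hat z\in Z_\beta$ and $e-\lambda\hat z=w$.

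ii) $Xb$ is the projection of $y$ onto the convex set $XG$, which contains $\mu$. Hence $(e-w)'w\ge0$, and $\|w\|^2\le e'w=(P_Ge)'w$. □

*Proof of Proposition 1.* Let $Q$ be the set of minimizers of $\mathrm{pen}$ on $\{b:Xb=\mu\}$. It is a non-empty polyhedron and consists of the accessible vectors with image $\mu$. Thus $\Delta(\beta)>0$ if and only if $\beta\in C(b)$ for all $b\in Q$.

i) If $\Delta(\beta)>0$, then $\beta$ lies in the cone of an accessible vector, so it is accessible. Conversely, if $z\in Z_\beta$, then $\beta\in Q\subset S_\lambda(\mu+\lambda z)$. Uniform uniqueness gives $Q=\{\beta\}$, so $\Delta(\beta)>0$.

ii) We have seen that $Q=\{\beta\}$ implies $\Delta(\beta)>0$. Now let $\Delta(\beta)>0$, so that $\beta\in Q$. The assumption makes $Q$ bounded. Suppose that $Q$ has a vertex $b\ne\beta$. Since $b\in\mathrm{ri}(C(b))$ and $\beta\in C(b)$, the point $b+t(b-\beta)$ lies in $C(b)$ for small $t>0$. It is accessible with image $\mu$, so it lies in $Q$. This contradicts the extremality of $b$.

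iii) Lemma 1 i) bounds the supremum by $R(\beta)$. Take $b=k\beta$. On the event $\{\mathrm{dist}(\varepsilon,\lambda Z_\beta)<k\Delta(\beta)\}$, the prediction error is smaller than $\Delta(b)$. Hence $b\in C(\hat\beta)$, and the error equals $\mathrm{dist}(\varepsilon,\lambda Z_\beta)$. Letting $k\to\infty$ proves the equality.

Let $P$ be the projection onto the column space of $X$, and let $z\in Z_\beta$ have minimal norm. As $Z_\beta+\ker(X')=Z_\beta$, we have $\mathrm{dist}(\varepsilon,\lambda Z_\beta)\le\|P\varepsilon-\lambda z\|$. The right-hand side has second moment $r\sigma^2+\lambda^2\kappa(\beta)^2$. □

### 5.3 Facts about depths

If some pattern cones lie in a common pattern cone, their *join*, written $\vee$, is the smallest pattern cone containing them.

**Lemma 2.** *The following statements hold for $S=S_\lambda$ and the depths $f_C$. For each fixed $G$, they also hold for $S=S_G$ and the depths $f_C^G$.*

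*i) $f_{C(0)}=+\infty$. Every other $f_C$ is finite and $1$-Lipschitz.*

*ii) If $f_C(y)>0$, then $C\subset C(b)$ for all $b\in S(y)$. Whenever the join exists, $f_{C_1\vee C_2}=\min\{f_{C_1},f_{C_2}\}$.*

*iii) For every $y$, some $b\in S(y)$ satisfies $\ker(X)\cap\mathrm{lin}(C(b))\subset C(0)$. In particular, $\dim C(b)\le\dim C(0)+r$.*

*iv) For every $y$, the numbers $f_C(y)$, $C\ne C(0)$, take at most $r+1$ distinct values.*

*Proof.* i) $f_C$ is the distance to a set. This set is empty if $C=C(0)$. Otherwise it contains $0$, because $0\in S(0)$.

ii) The first claim follows from the definition. For the second, $C_1\vee C_2\not\subset C(b)$ if and only if $C_1\not\subset C(b)$ or $C_2\not\subset C(b)$.

iii) Choose $b\in S(y)$ with $\dim C(b)$ minimal. Suppose that $h\in\ker(X)\cap\mathrm{lin}(C(b))$ is not in $C(0)$. The line $b+\mathbb Rh$ then meets the relative boundary of $C(b)$ at a point $\tilde b$.

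If $S=S_G$, then $\tilde b\in C(b)\subset G$, so $\tilde b\in S(y)$. If $S=S_\lambda$, then $\mathrm{pen}$ is affine on the intersection of the line with $C(b)$ and is minimal at the interior point $b$. It is therefore constant there, and again $\tilde b\in S(y)$. Both cases contradict minimality.

iv) Let $t_1>\dots>t_m>0$ be values attained by $C_1,\dots,C_m$. By ii), $J_i=C_1\vee\dots\vee C_i$ exists and $f_{J_i}(y)=t_i$. Hence $C(0)\subsetneq J_1\subsetneq\dots\subsetneq J_m\subset C(b)$, with $b$ as in iii). This gives $m\le r$. □

The cone $C(0)$ is always $\rho$-stable. By ii), the join of two $\rho$-stable cones exists and is $\rho$-stable. So $\hat C_\rho(y)$ is well defined, and it lies in $C(\hat\beta)$ for all $\hat\beta\in S_\lambda(y)$.

The next lemma adapts the rotation argument of Maurey and Pisier (Pisier, 1986). The size of the family does not appear in the bound.

**Lemma 3.** *Let $\mathcal F$ be a finite family of $1$-Lipschitz functions on $\mathbb R^n$. Assume that $\{f(y):f\in\mathcal F\}$ has at most $m$ elements for every $y$. Then, for $t>0$,*

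$$\mathbb P\Big(\max_{f\in\mathcal F}|f(\varepsilon)-\mathbb Ef(\varepsilon)|>t\Big)\le2m\exp\Big(-\frac{2t^2}{\pi^2\sigma^2}\Big).$$

*Proof.* A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set (Evans and Gariepy, 1992, Section 3.1). Apply this to the members of $\mathcal F$ and to their differences. Outside a null set, two members with the same value have the same gradient. So at almost every point there are at most $m$ distinct gradients, each of norm at most $1$.

Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$, and set

$$U_\theta=\varepsilon\sin\theta+\tilde\varepsilon\cos\theta,\qquad V_\theta=\varepsilon\cos\theta-\tilde\varepsilon\sin\theta.$$

For each $\theta$, these are independent $\mathcal N(0,\sigma^2I_n)$ vectors. By Fubini's theorem, almost surely $U_\theta$ avoids the null set for almost every $\theta$. Since $\theta\mapsto f(U_\theta)$ is Lipschitz,

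$$\max_f\big(f(\varepsilon)-f(\tilde\varepsilon)\big)\le\int_0^{\pi/2}W_\theta\,d\theta,\qquad W_\theta:=\max_f\nabla f(U_\theta)'V_\theta.$$

Given $U_\theta$, the variable $W_\theta$ is a maximum of at most $m$ centered Gaussian variables with variance at most $\sigma^2$. Apply Jensen's inequality in $\tilde\varepsilon$ and then in $\theta$. For $s>0$,

$$\mathbb E\,e^{s\max_f(f(\varepsilon)-\mathbb Ef(\varepsilon))}\le\frac2\pi\int_0^{\pi/2}\mathbb E\,e^{s\pi W_\theta/2}\,d\theta\le m\,e^{s^2\pi^2\sigma^2/8}.$$

Markov's inequality with $s=4t/(\pi^2\sigma^2)$ bounds the upper tail. The same argument for $-\mathcal F$ bounds the lower tail. □

### 5.4 Proof of Theorem 1

#### 5.4.1 Necessary condition

As $\Delta(\beta)=0$, there is an accessible $\bar\beta$ with $X\bar\beta=X\beta$ and $\beta\notin C(\bar\beta)$. Suppose that $\beta\in C(b)$ for all $b\in S_\lambda(y)$.

The vector $s=X'(y-Xb)/\lambda$ does not depend on $b\in S_\lambda(y)$, and it lies in $\partial_{\rm pen}(b)\subset\partial_{\rm pen}(\beta)$. We have

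$$s'\bar\beta=s'\beta=\mathrm{pen}(\beta)\ge\mathrm{pen}(\bar\beta)\ge s'\bar\beta.$$

Hence $s\in\partial_{\rm pen}(\bar\beta)$ and $\mathrm{pen}(\bar\beta)=\mathrm{pen}(\beta)$.

Let $b\in S_\lambda(y)$. For small $t>0$ we have $b-t\beta\in C(b)$, so $s$ is a subgradient at $b-t\beta$ and at $t\bar\beta$. It is then a subgradient at their sum, which gives $b+t(\bar\beta-\beta)\in S_\lambda(y)$. This applies at every point of the closed convex set $S_\lambda(y)$, so that set contains the whole ray.

Since $\mathrm{pen}$ is constant on this ray, $\mathrm{pen}(\bar\beta-\beta)=0$. Every $\bar s\in\partial_{\rm pen}(\bar\beta)$ therefore satisfies

$$\bar s'\beta=\mathrm{pen}(\bar\beta)-\bar s'(\bar\beta-\beta)\ge\mathrm{pen}(\beta),$$

so $\bar s\in\partial_{\rm pen}(\beta)$. Thus $\beta\in C(\bar\beta)$, a contradiction. □

#### 5.4.2 Sufficient condition for bounded noise

Penalized minimizers are accessible, and so are the elements of any cone $G$ with $f_G(y)>0$. An accessible $b$ with $\|Xb-\mu\|<\Delta(\beta)$ satisfies $C^*\subset C(b)$. The bounds of Lemma 1 are $1$-Lipschitz in $e$. For $y=\mu+\varepsilon$ they therefore give

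$$f_{C^*}(y)\ge\Delta(\beta)-\mathrm{dist}(\varepsilon,\lambda Z_\beta),\qquad f_{C^*}^G(y)\ge\Delta(\beta)-\|P_G\varepsilon\|, \tag{3}$$

the second inequality holding for all $G\supset C^*$ with $f_G(y)>0$.

Under the assumptions, both lower bounds exceed $2\rho$, so $C^*$ is $\rho$-stable. Suppose that a cone $C\supsetneq C^*$ were $\rho$-stable. Condition b) with $G=C$ would give $f_C^C(y)>\rho$. But $\beta\in S_C(\mu)$ and $C\not\subset C(\beta)$, so $f_C^C(y)\le\|\varepsilon\|\le\rho$. Hence $\hat C_\rho(y)=C^*$. □

#### 5.4.3 Sufficient condition for Gaussian noise

Set $\delta:=\exp(-\rho^2/(2\pi^2\sigma^2))=\alpha/(6(r+1)^2)$. We identify events with sets of values of $\varepsilon$.

**Step 1: two non-random cones.** Let

$$\Omega_0:=\Big\{\max_{C\ne C(0)}|f_C(Y)-\mathbb Ef_C(Y)|\le\rho/2\Big\}.$$

By Lemmas 2 and 3, $\mathbb P(\Omega_0^c)\le2(r+1)\delta<1/2$. Define

$$G_0:=\bigvee\{C:\mathbb Ef_C(Y)>\rho/2\},\qquad G_1:=\bigvee\{C:\mathbb Ef_C(Y)>3\rho/2\}.$$

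These joins exist by Lemma 2 ii), because all the cones involved have positive depth on the non-empty event $\Omega_0$. On $\Omega_0$, the same lemma gives

$$f_{G_0}(Y)>0,\qquad f_G(Y)>\rho\ \Rightarrow\ G\subset G_0, \tag{4}$$

$$f_{G_1}(Y)>\rho,\qquad f_C(Y)>2\rho\ \Rightarrow\ C\subset G_1. \tag{5}$$

Applying Lemma 2 ii) and iii) at one point of $\Omega_0$, we also get

$$\ker(X)\cap\mathrm{lin}(G_1)\subset C(0),\qquad\dim G_1\le\dim C(0)+r. \tag{6}$$

**Step 2: no stable cone strictly contains $C^*$.** We construct non-random pattern cones $G_1\supsetneq G_2\supsetneq\cdots$, and stop at the first one that does not strictly contain $C^*$. Suppose that $G_i\supsetneq C^*$, and let

$$\Omega_i:=\Big\{\max_{C\ne C(0)}|f_C^{G_i}(Y)-\mathbb Ef_C^{G_i}(Y)|\le\rho/2\Big\}.$$

Again $\mathbb P(\Omega_i^c)\le2(r+1)\delta<1/2$. By symmetry of the noise, there is a vector $e$ such that both $e$ and $-e$ belong to $\Omega_i$. Pick $b^\pm\in S_{G_i}(\mu\pm e)$.

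The points $b^+$ and $b^-$ cannot both lie in $\mathrm{ri}(G_i)$. If they did, they would be least squares solutions over $\mathrm{lin}(G_i)$, so $Xb^\pm=\mu\pm P_{G_i}e$. Their midpoint would lie in $\mathrm{ri}(G_i)$ and have image $\mu$. By (6), it would differ from $\beta$ by an element of the lineality space $C(0)$. This would give $\beta\in\mathrm{ri}(G_i)$, that is, $G_i=C^*$.

Choose a sign for which $b^\pm\notin\mathrm{ri}(G_i)$, and set $y_i:=\mu\pm e$ and $G_{i+1}:=C(b^\pm)\subsetneq G_i$. On $\Omega_i$, the depths at $Y$ and at $y_i$ differ by at most $\rho$. Hence, on $\Omega_i$,

$$f_C^{G_i}(Y)>\rho\ \Rightarrow\ f_C^{G_i}(y_i)>0\ \Rightarrow\ C\subset G_{i+1}. \tag{7}$$

By (6), the construction stops after at most $r$ steps. Let $\Omega$ be the intersection of $\Omega_0$ and all the $\Omega_i$. Then $\mathbb P(\Omega^c)\le2(r+1)^2\delta$.

On $\Omega$, let $C$ be $\rho$-stable. By (5), $C\subset G_1$, and $f_{G_i}(Y)\ge f_{G_1}(Y)>\rho$ for all $i$. Condition b) and (7) then show by induction that $C$ lies in every $G_i$. The last of these does not strictly contain $C^*$, so neither does $C$. No assumption on $\beta$ has been used, which proves the last statement of the theorem.

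**Step 3: $C^*$ is stable.** Assume that $\Delta(\beta)>R(\beta)+3\rho$, and let

$$E_1:=\{\mathrm{dist}(\varepsilon,\lambda Z_\beta)\le R(\beta)+\rho\},\qquad E_2:=\{\|P_{G_0}\varepsilon\|\le R(\beta)+\rho\}.$$

Gaussian concentration gives $\mathbb P(E_1^c)\le\delta$.

To treat $E_2$, work on $\Omega_0$ and take $\hat\beta\in S_\lambda(Y)$. By (4), $G_0\subset C(\hat\beta)$. The vector $v:=P_{G_0}(Y-X\hat\beta)$ therefore satisfies

$$v'Xx=\lambda\,\mathrm{pen}(x)\qquad\text{for all }x\in G_0.$$

These equations determine $v$ in $X\,\mathrm{lin}(G_0)$, so $v$ is the same at all points of $\Omega_0$. By Lemma 1 i), on $\Omega_0\cap E_1$,

$$\|P_{G_0}\varepsilon-v\|=\|P_{G_0}(X\hat\beta-\mu)\|\le R(\beta)+\rho.$$

Anderson's inequality now gives $\mathbb P(E_2)\ge\mathbb P(\Omega_0\cap E_1)\ge1-(2r+3)\delta$.

On $\Omega\cap E_1\cap E_2$, every cone $G$ in condition b) lies in $G_0$ by (4), so $\|P_G\varepsilon\|\le R(\beta)+\rho$. Both lower bounds in (3) then exceed $2\rho$, and $C^*$ is $\rho$-stable. By Step 2, $\hat C_\rho(Y)=C^*$. The complementary event has probability at most

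$$\big(2(r+1)^2+2r+4\big)\delta\le6(r+1)^2\delta=\alpha.\qquad\square$$

### 5.5 Proof of Theorem 2

The vectors $Y_1$ and $Y_2$ are independent and Gaussian with mean $\mu$. Their covariance matrices are $\gamma^2\sigma^2I_n$ and $\gamma^2\sigma^2\eta^{-2}I_n$. By Lemma 1 i) and Gaussian concentration, with probability at least $1-e^{-t^2/2}$,

$$\|Xb-\mu\|\le\gamma\,\mathrm{dist}\big((Y_1-\mu)/\gamma,\lambda Z_\beta\big)\le T:=\gamma(R(\beta)+\sigma t).$$

Condition on such a value of $Y_1$. Since $T<\Delta(\beta)$, we have $\beta\in C(b)$. Projection onto a convex cone gives $w_j'q_j=0$, and $w_j'x\le0$ for all $x\in X(C(b)\cap D_j)$.

If $\beta\in D_j$, it follows that $w_j'\mu\le0$.

If $\beta\notin D_j$, every $x\in C(b)\cap D_j$ is accessible, and $\beta\notin C(x)$ by (2). Hence $\|\mu-q_j\|\ge\Delta(\beta)>T$, so $w_j\ne0$. Moreover,

$$2w_j'\mu=2w_j'(\mu-q_j)=\|w_j\|^2+\|\mu-q_j\|^2-\|Xb-\mu\|^2\ge2\|w_j\|\sqrt{\Delta(\beta)^2-T^2}.$$

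By assumption, this gives $w_j'\mu>2\|w_j\|\gamma\sigma t/\eta$.

Conditionally on $Y_1$, the variable $w_j'Y_2$ is Gaussian with mean $w_j'\mu$ and standard deviation $\|w_j\|\gamma\sigma/\eta$. So step 4 decides correctly whether $\beta\in D_j$, except with probability at most $e^{-t^2/2}$. If all $N$ decisions are correct, the output is $C(\beta)$ by (2). The total error probability is at most $(N+1)e^{-t^2/2}=\alpha$. □

### 5.6 Proof of Theorem 3

#### 5.6.1 Thresholded estimators

Write points of $\mathbb R^n$ as $(x_0,x)\in\mathbb R\times\mathbb R^{n-1}$, and write $\varepsilon=(\varepsilon_0,\bar\varepsilon)$.

**A norm.** Fix $k$ such that a standard Gaussian vector of $\mathbb R^k$ has mean norm at least $(1-\eta/9)\sqrt k$. Split the coordinates of $\mathbb R^{n-1}$ into $m$ blocks of size $k$, the last one possibly smaller. In each block, choose a finite symmetric set of unit vectors whose convex hull contains the ball of radius $1-\eta/9$ of that block. This needs a number of vectors per block that is bounded in terms of $\eta$ only.

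Let $v_1,\dots,v_q$ be all these vectors, and let $\nu$ be the norm with unit ball $\mathrm{conv}\{v_i\}$. If $x_{(j)}$ denotes the $j$-th block of $x$, then

$$\sum_j\|x_{(j)}\|\le\nu(x)\le L\|x\|,\qquad L:=\frac{\sqrt m}{1-\eta/9}.$$

Since $(1-\eta/9)^2>1-\eta/3$, the law of large numbers gives

$$\mathbb P\big(\nu(\bar\varepsilon)\ge(1-\eta/3)L\sigma\sqrt n\big)\to1. \tag{8}$$

**The design.** Set $T=\sqrt{n\sigma^2+\lambda^2}$, $a=\sigma\sqrt n/(\lambda L)$ and $h=(1-\eta)T^2/\lambda$. Choose $\omega\in(0,1)$ so close to $1$ that

$$\max_i|v_i'\zeta|\le a(1-\omega)/\omega\quad\Rightarrow\quad a\nu(\zeta)\le\eta/3. \tag{9}$$

Let $X$ have the columns $X_0=(1,0)$ and $X_i=\omega(1,v_i/a)$ for $1\le i\le q$. Let $\beta=(h,0,\dots,0)'$. Since $(1,0)\in Z_\beta$, we have $R(\beta)\le T$.

**The margin.** Let $Xb=(x_0,x)$ with $x_0>a\nu(x)$, and suppose that $b_0\le0$. Then $\|b\|_1\ge x_0/\omega$. Write $x=\sum_iw_iv_i$ with $w_i\ge0$ and $\sum_iw_i=\nu(x)$. The vector $(x_0-a\nu(x),aw/\omega)$ has the same image as $b$, and its $\ell_1$ norm is

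$$x_0-a\nu(x)+a\nu(x)/\omega<x_0/\omega.$$

So $b$ is not accessible. Thus every accessible $b$ with $\beta\notin C(b)$ has an image satisfying $x_0\le aL\|x\|$. For such an image, $h\le(h-x_0)+aL\|x\|$. The Cauchy–Schwarz inequality yields

$$\Delta(\beta)\ge\frac h{\sqrt{1+a^2L^2}}=(1-\eta)T.$$

**Failure of recovery.** Let $\tilde\lambda\ge\lambda$, and let $\hat\beta\in S_{\tilde\lambda}(Y)$ satisfy $\beta\in C(\hat\beta)$, that is, $\hat\beta_0>0$. Then $z=(Y-X\hat\beta)/\tilde\lambda$ has the form $(1,\zeta)$. The inequalities $X_i'z\le1$ and the symmetry of $\{v_i\}$ give $|v_i'\zeta|\le a(1-\omega)/\omega$.

It follows that $X_i'z\ge2\omega-1>-1$, so all $\hat\beta_i$ are non-negative. Consequently $X\hat\beta=(x_0,x)$ satisfies $x_0>a\nu(x)$, which reads

$$h+\varepsilon_0-\tilde\lambda>a\nu(\bar\varepsilon-\tilde\lambda\zeta).$$

By (9), $h+\varepsilon_0>a\nu(\bar\varepsilon)+(1-\eta/3)\lambda$. On the event in (8), the right-hand side is at least $(1-\eta/3)T^2/\lambda$. Therefore

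$$\varepsilon_0>\frac{2\eta T^2}{3\lambda}\ge\frac{4\eta}3\,\sigma\sqrt n.$$

The probability that $\varepsilon_0>4\eta\sigma\sqrt n/3$ tends to $0$. Neither it nor the probability in (8) depends on $\sigma$ or $\lambda$. □

#### 5.6.2 Arbitrary estimators

Since $\sin(\theta/2)\cot\theta\to1/2$ as $\theta\to0$, we can choose $\theta\in(0,\pi/2)$ and $0<\psi<\phi:=\theta/2$ with $c<\sin\psi\cot\theta$.

**The design.** Let $v_1,\dots,v_M$ be a maximal family of unit vectors of $\mathbb R^n$ with $|v_i'v_j|\le\cos\theta$ for $i\ne j$. The caps of angle $\theta$ around the points $\pm v_i$ cover the sphere, and each has normalized measure $(\sin\theta)^{n+o(n)}$. So $M\ge(\sin\theta)^{-n+o(n)}$.

The first $M$ columns of $X$ are the vectors $v_i/\cos\phi$. The others form a finite set of unit vectors, dense enough that

$$\|X'z\|_\infty\le1\quad\Rightarrow\quad\|z\|^2<1+(\cos\psi-\cos\phi)^2.$$

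Let $h=c\sigma\sqrt n/\sin\psi$, and let $\mathcal B_n$ consist of the vectors $\beta^i=h\cos\phi\;e_i$ for $i\le M$. Then $X\beta^i=hv_i$ and $\cos\phi\;v_i\in Z_{\beta^i}$, so $\kappa(\beta^i)\le1$.

**The margin.** Let $b$ be accessible and $z\in Z_b$. Suppose that $x=Xb\ne0$ makes an angle at most $\psi$ with $v_i$, and that $b_i\le0$. Put $\bar x=x/\|x\|$.

For $j\ne i$, the angle between $\bar x$ and $\pm v_j$ is at least $\theta-\psi>\phi$. So $|X_j'\bar x|\le1$ for every column other than the $i$-th, and $b_iX_i'\bar x\le0$. Hence

$$\|x\|=\bar x'Xb\le\|b\|_1=z'x,$$

that is, $z'\bar x\ge1$. Then $\|z-\bar x\|^2\le\|z\|^2-1<(\cos\psi-\cos\phi)^2$. This gives $v_i'z>\cos\phi$ and contradicts $X_i'z\le1$.

Thus an accessible $b$ with $b_i\le0$ has an image that is zero or makes an angle larger than $\psi$ with $v_i$. Therefore $\Delta(\beta^i)\ge h\sin\psi=c\sigma\sqrt n$.

**Failure of recovery.** We use the strong converse for the Gaussian channel (Shannon, 1959), and recall its short proof. Let $A=h^2/(n\sigma^2)$. As $A<\cot^2\theta$, we can fix $\ell$ with

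$$\tfrac12\log(1+A)<\ell<\log(1/\sin\theta).$$

Let $\mathbb P_i=\mathcal N(hv_i,\sigma^2I_n)$ and $\mathbb Q=\mathcal N(0,(1+A)\sigma^2I_n)$. Under $\mathbb P_i$, the law of $n^{-1}\log(d\mathbb P_i/d\mathbb Q)$ does not depend on $i$, and this variable converges in probability to $\frac12\log(1+A)$. The events $F_i=\{\hat s_n=e_i\}$ are disjoint, so

$$\frac1M\sum_i\mathbb P_i(F_i)\le o(1)+\frac{e^{n\ell}}M\sum_i\mathbb Q(F_i)\le o(1)+\frac{e^{n\ell}}M\to0.\qquad\square$$

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. In *International Conference on Machine Learning*, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

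L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM Journal on Optimization*, 28:2975–3000, 2018.

P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. *Journal of Optimization Theory and Applications*, 208, Article 49, 2026.

I. Hejný, J. Wallin, M. Bogdan, and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

A. Javanmard and A. Montanari. Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355, 2013.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17:1001–1008, 1989.

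N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society Series B*, 72:417–473, 2010.

M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66:2517–2532, 2020.

S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16:965–1029, 2016.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110:597–614, 2023.

C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38:611–656, 1959.

A. Taeb, P. Bühlmann, and V. Chandrasekaran. Model selection over partially ordered sets. arXiv:2308.10375, 2023.

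P. Tardivel and M. Bogdan. On the sign recovery by LASSO, thresholded LASSO and thresholded basis pursuit denoising. *Scandinavian Journal of Statistics*, 2022. arXiv:1812.05723.

P. Tardivel, T. Skalski, P. Graczyk, and U. Schneider. The geometry of model recovery by penalized and thresholded estimators. Preprint, June 2021.

A. G. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *Conference on Learning Theory*, 2013.

X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 46:679–710, 2018.

S. van de Geer, P. Bühlmann, and S. Zhou. The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electronic Journal of Statistics*, 5:688–749, 2011.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37:2178–2201, 2009.

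G. Ziegler. *Lectures on Polytopes*. Springer, 2012.
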